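# The Bernstein–von Mises theorem for normalized random measures with log-concave Lévy intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Hu (2022) proved a Bernstein–von Mises theorem for the normalized generalized gamma process and left open the case of more general normalized random measures with independent increments (NRMIs). We treat all NRMIs, homogeneous or not, whose Lévy density is log-concave in the logarithm of the jump size. This class contains every prior that satisfies their consistency assumption. When the true distribution is discrete, the centred and rescaled posterior converges to a Brownian bridge under one further condition on the intensity. For homogeneous priors this condition is necessary and sufficient. It fails for normalized stable-beta processes of index at least 1/2, and the theorem then fails even for a fair coin. We also obtain the Gaussian approximation when the true distribution has a continuous part. Finally, we give a bias correction for credible intervals, and we determine exactly when the previously known correction remains valid in a two-parameter family of priors.

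## 1 Introduction

Normalized random measures with independent increments (NRMIs) were introduced by Regazzini et al. (2003). They include the Dirichlet process (Ferguson, 1973), the generalized Dirichlet process (Lijoi et al., 2005) and the normalized generalized gamma process, or NGGP (Lijoi et al., 2007). The law $Q$ of an NRMI serves as the prior in the model
$$X_1,\dots,X_n\mid P\overset{iid}{\sim}P,\qquad P\sim Q .$$
Suppose that $\mathbf X=(X_1,\dots,X_n)$ is in fact a sample from a fixed distribution $P_0$. The frequentist validity of credible sets depends on two questions.

(i) For which NRMIs does the posterior law of $\sqrt n(P-\mathbb E[P|\mathbf X])$ converge to the $P_0$-Brownian bridge?

(ii) How far is the centre of the posterior from the empirical measure, and how can this bias be removed?

For the Dirichlet process both questions are answered by Lo (1983) and Ray and van der Vaart (2021). For the Pitman–Yor process they are answered by James (2008) when $P_0$ is continuous, and by Franssen and van der Vaart (2022) for arbitrary $P_0$. The latter authors found that a bias can persist at the $\sqrt n$ scale for discrete $P_0$, and proposed to correct for it. Consistency of species sampling and Gibbs-type priors is studied by Jang et al. (2010) and De Blasi et al. (2013). The closest work is that of Zhang and Hu (2022). They study consistency of NRMIs under a monotonicity assumption on the Lévy intensity, and their Theorem 13 is a Bernstein–von Mises theorem for the NGGP. We know of no published theorem of this kind for a general class of NRMIs.

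We first show that the monotonicity in their assumption is equivalent to a log-concavity property of the intensity, and we then study both questions on this whole class. For discrete $P_0$ we give a condition under which the answer to (i) is positive. It requires no uniformity in the location of the jumps, and for homogeneous priors it is also necessary. Continuous and mixed $P_0$ are covered by the same theorem. For (ii), the bias is computed from the root of one monotone equation. It can differ from the NGGP formula by much more than $n^{-1/2}$, even when $P_0$ has finite support.

The proofs start from the latent variable representation of James et al. (2009). For the NGGP, Favaro and Teh (2013) used the log-concavity of the density of the logarithm of the latent variable for simulation, and Catalano and Lavenant (2023) studied the asymptotics of the latent variable and of a rescaled posterior. Our main tool is that the conditional mean of the rescaled posterior is monotone, as a measure, in the latent variable. This replaces the explicit gamma and stick-breaking formulas used for the NGGP.

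Section 2 recalls NRMIs and their posterior. Section 3 gives the assumptions, a moment bound and examples. Section 4 contains the main results, and Section 5 a discussion. The proofs are in the supplementary materials (Section 6).

## 2 Normalized random measures with independent increments

### 2.1 Construction of NRMIs

Let $H$ be a non-atomic probability measure on a Polish space $\mathbb X$. Let $\tilde N$ be a Poisson random measure on $(0,\infty)\times\mathbb X$ with intensity
$$\nu(ds,dx)=\rho(s|x)\,ds\,H(dx).$$
We assume that $\int\min(1,s)\,d\nu<\infty$ and that, for every $x$,
$$\int_0^\infty\min(1,s)\rho(s|x)\,ds<\infty,\qquad \int_0^\infty\rho(s|x)\,ds=\infty .$$
The completely random measure $\tilde\mu(A)=\int_{(0,\infty)\times A}s\,\tilde N(ds,dx)$ then has finite positive mass, and $P=\tilde\mu/\tilde\mu(\mathbb X)$ is an NRMI. It is *homogeneous* if $\rho$ does not depend on $x$.

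For $u>0$ and integers $k\ge1$, put
$$\psi(u)=\int(1-e^{-us})\,d\nu,\qquad \tau_k(u,x)=\int_0^\infty s^ke^{-us}\rho(s|x)\,ds,$$
$$q_k(u,x)=u\frac{\tau_{k+1}(u,x)}{\tau_k(u,x)},\qquad d_k(u,x)=k-q_k(u,x),$$
$$b(u)=u\psi'(u),\qquad H_u(dx)=\frac{u\tau_1(u,x)}{b(u)}H(dx).$$
Each $H_u$ is a probability measure, and $H_u=H$ in the homogeneous case. For a measure $\mu$ we write $\mu f=\int f\,d\mu$, and $\|\mu\|$ is the total variation norm. If $\mu$ is a probability measure, $\operatorname{Var}_\mu f=\mu f^2-(\mu f)^2$.

### 2.2 Posterior of NRMIs

Let $Y_1,\dots,Y_{K_n}$ be the distinct observations, with multiplicities $n_1,\dots,n_{K_n}$.

**Theorem 1** (James et al., 2009). *Given $\mathbf X$, let $U$ have density proportional to*
$$u^{n-1}e^{-\psi(u)}\prod_{j}\tau_{n_j}(u,Y_j).\tag{2.1}$$
*Given $\mathbf X$ and $U=u$, the measure $\tilde\mu$ is distributed as $\tilde\mu_u+\sum_jJ_j\delta_{Y_j}$. The summands are independent, $\tilde\mu_u$ is completely random with intensity $e^{-us}\nu(ds,dx)$, and $J_j$ has density proportional to $s^{n_j}e^{-us}\rho(s|Y_j)$.*

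We always use this version of the posterior. We write $\bar P_n=\mathbb E[P|\mathbf X]$ and $\mathbb P_n=n^{-1}\sum_i\delta_{X_i}$.

## 3 Assumptions on the Lévy intensity and posterior moments

**Assumption 2.** For every $x$, the function $\Phi_x(t)=-\log\{e^t\rho(e^t|x)\}$, with values in $(-\infty,\infty]$, is convex.

Since $\int_{-\infty}^0e^{-\Phi_x}=\infty$, the function $\Phi_x$ is finite near $-\infty$ and nondecreasing. Let $\ell(s,x)$ be its right derivative at $\log s$, with $\ell=\infty$ from the right endpoint of the support onwards. For smooth densities,
$$\ell(s,x)=-1-s\,\partial_s\log\rho(s|x).$$
The function $\ell(\cdot,x)$ is nondecreasing. Its limit $\sigma(x)=\ell(0+,x)$ lies in $[0,1)$, because $s\rho(s|x)$ is integrable at zero.

If $\sigma=0$ $H$-almost everywhere, we choose $\rho$ on the exceptional null set so that $\sigma\equiv0$. This does not change the prior, and it makes (2.1) integrable for every sample.

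The second assumption limits how abruptly $\ell$ can increase. For $h>0$ let
$$\omega_x(h)=\sup_{s:\ \ell(s,x)<\infty}\Big[\min\Big\{\ell(se^h,x),\ b\Big(\frac1{sh^2}\Big)\Big\}-\ell(s,x)\Big]_+ .\tag{3.1}$$

**Assumption 3** (at the point $x$). $h\,\omega_x(h)\to0$ as $h\downarrow0$.

**Proposition 4.**

*(i) Up to changing each $\rho(\cdot|x)$ on a Lebesgue null set, Assumption 2 holds if and only if $q_k(u,x)$ is nondecreasing in $u$ for all $k$ and $x$.*

*(ii) Under Assumption 2, each of the following implies Assumption 3 at $x$:*

- *(a) $b(u)=o(\sqrt u)$ as $u\to\infty$;*
- *(b) $\ell(s,x)\le C_x(1+s)$ for all $s$;*
- *(c) $\ell(\cdot,x)$ is finite and $\log\ell(\cdot,x)$ is Lipschitz on some half-line $[s_1,\infty)$.*

The monotonicity in (i) is part of Assumption 4 of Zhang and Hu (2022). Hence all priors satisfying that assumption satisfy Assumption 2.

The next lemma holds for every sample. James (2008, Lemma 2.2) has a bound of the same kind for the Pitman–Yor process.

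**Lemma 5.** *Under Assumption 2,*
$$\bar P_n=\mathbb P_n+\frac1n\,\mathbb E\Big[b(U)H_U-\sum_jd_{n_j}(U,Y_j)\delta_{Y_j}\,\Big|\,\mathbf X\Big],$$
*and for every $f\in L^2(\bar P_n)$,*
$$\operatorname{Var}(Pf|\mathbf X)\le\frac{\operatorname{Var}_{\bar P_n}f}{n+1}.$$

**Example 6.** Let $\rho(s|x)=a(x)s^{-1-\sigma(x)}e^{-\theta(x)s}$, with any measurable coefficients for which the NRMI is defined. Then $\ell(s,x)=\sigma(x)+\theta(x)s$, so both assumptions hold at every point. This covers the NGGP, the normalized stable process and the extended gamma NRMI.

**Example 7.** The generalized Dirichlet process has $\rho(s)=as^{-1}\sum_{j=1}^\gamma e^{-js}$. Here $\ell(s)=s+g(s)-g(\gamma s)$ with $g(s)=s/(e^s-1)$. Since $-1/2\le g'\le0$, the function $\ell$ is increasing. Also $\ell(s)\le\gamma s$. Both assumptions hold, and $\sigma=0$.

**Example 8.** The stable-beta intensity (Teh and Görür, 2009) is $\rho(s)=as^{-1-\sigma}(1-s)^{c-1}$ on $(0,1)$. For $c\ge1$ it satisfies Assumption 2, with
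$$\ell(s)=\sigma+\frac{(c-1)s}{1-s}\quad(s<1),\qquad b(u)\sim a\Gamma(1-\sigma)u^\sigma .$$
Assumption 3 holds if and only if $\sigma<1/2$. Sufficiency follows from Proposition 4(ii)(a). For $\sigma\ge1/2$, take $s=e^{-Lh}$ in (3.1). If $c>1$, this gives
$$\liminf_{h\downarrow0}h\omega(h)\ge\min\Big\{\frac{c-1}{L-1},\,a\Gamma(1-\sigma)\Big\}-\frac{c-1}L,$$
which is positive for large $L$. If $c=1$, take $L=1$ and use $\ell(1)=\infty$.

## 4 Bernstein–von Mises theorem for the NRMIs

For a class $\mathbb F$ of functions, we write $Z_n|\mathbf X\leadsto Z$ if the bounded Lipschitz distance in $l^\infty(\mathbb F)$ between the posterior law of $Z_n$ and the law of $Z$ tends to zero. This may hold almost surely or in probability under $P_0^\infty$. The Brownian bridge $\mathbb B^o_{P_0}$ is the centred Gaussian process with covariance $P_0(fg)-P_0f\,P_0g$.

Let $\mathbb D$ be the set of atoms of $P_0$, and let $P_0^c$ be the restriction of $P_0$ to $\mathbb X\setminus\mathbb D$. Put
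$$\lambda=P_0^c(\mathbb X),\qquad\bar\sigma=\int\sigma\,dP_0^c .$$
Under Assumption 2 the equation
$$b(u)=\sum_jd_{n_j}(u,Y_j)\tag{4.1}$$
has a unique root $u_n$ (Lemma 15). Define the probability measure
$$\hat P_n=\mathbb P_n+\frac1n\sum_jd_{n_j}(u_n,Y_j)\,(H_{u_n}-\delta_{Y_j}).\tag{4.2}$$

**Theorem 9.** *Let $P$ be an NRMI satisfying Assumption 2.*

*(i) Let $P_0$ be discrete or, more generally, let $\bar\sigma=0$. Suppose that Assumption 3 holds at each atom of $P_0$. Then, for every finite class of bounded measurable functions, almost surely*
$$\sqrt n(P-\bar P_n)|\mathbf X\leadsto\mathbb B^o_{P_0},\qquad\sqrt n(P-\hat P_n)|\mathbf X\leadsto\mathbb B^o_{P_0}.$$

*(ii) Let $\bar\sigma>0$. Assumption 3 is then not needed. Put $P_n^*(dx)=P_0(dx)-\sigma(x)P_0^c(dx)+\bar\sigma H_{u_n}(dx)$ and*
$$\Sigma_n(f)=\operatorname{Var}_{P_n^*}f-\bar\sigma\min_{c\in\mathbb R}\int(f(x)-c)^2\,d_1(u_n,x)\,H_{u_n}(dx).$$
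*For every bounded measurable $f$, the bounded Lipschitz distance between the posterior law of $\sqrt n(P-\bar P_n)f$ and $N(0,\Sigma_n(f))$ tends to zero almost surely. The same holds with $\hat P_n$ in place of $\bar P_n$.*

*If $P$ is homogeneous, the finite-dimensional distributions converge to those of the centred Gaussian process, linear in $f$, with variance*
$$\Sigma(f)=\operatorname{Var}_{P_0-\sigma P_0^c+\lambda\sigma H}f-\lambda\sigma^2\operatorname{Var}_Hf.\tag{4.3}$$

*(iii) Consider either case (i) with $H_u\le C_0H$ for some constant $C_0$ and all $u$, or the homogeneous case of (ii). Let $\mathbb F$ be a countable class that is $P_0$-Donsker and $H$-Donsker, with $\sup_{\mathbb F}|Hf-P_0f|<\infty$. Then $\sqrt n(P-\bar P_n)|\mathbf X$ converges to the respective limit in $l^\infty(\mathbb F)$, in probability. The convergence is almost sure if $P_0\sup_{\mathbb F}|f-P_0f|^2<\infty$.*

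Part (iii) includes every finite subset of $L^2(P_0+H)$, and countability serves only to avoid questions of measurability. The bound $H_u\le C_0H$ is automatic for homogeneous priors. In Example 6 it holds if $\sigma$ is constant and $a,\theta$ are bounded away from zero and infinity.

For homogeneous priors, Assumption 3 cannot be weakened.

**Theorem 10.** *For a homogeneous NRMI satisfying Assumption 2, the following are equivalent.*

*(a) Assumption 3 holds.*

*(b) For every discrete $P_0$ and every finite $\mathbb F\subset L^2(P_0+H)$, almost surely $\sqrt n(P-\bar P_n)|\mathbf X\leadsto\mathbb B^o_{P_0}$.*

*(c) For $P_0=\frac12(\delta_{x_1}+\delta_{x_2})$ with $x_1\ne x_2$, there are statistics $T_n$ such that $\sqrt n(P\{x_1\}-T_n)|\mathbf X\leadsto N(0,1/4)$ in probability.*

*If these statements fail, there is $\varepsilon>0$ such that, under the $P_0$ of (c) and for infinitely many $n$, the inequality $n\operatorname{Var}(P\{x_1\}|\mathbf X)\le1/4-\varepsilon$ holds with probability at least $\varepsilon$.*

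Thus the prior of Example 8 satisfies the Bernstein–von Mises theorem at all discrete distributions exactly when $\sigma<1/2$. For $\sigma\ge1/2$ its posterior can be too concentrated, which no change of centring can repair.

### 4.1 Bias correction

For homogeneous priors, let
$$P_n^\sigma=\mathbb P_n+\frac\sigma n\sum_j(H-\delta_{Y_j}).$$
This is the centring used by Franssen and van der Vaart (2022) and by Zhang and Hu (2022).

**Corollary 11.** *Let $P$ be homogeneous and satisfy Assumption 2, with $\ell(s)\le\sigma+Cs$ for all $s$. Then, for every $P_0$, Theorem 9(iii) holds with $P_n^\sigma$ in place of $\bar P_n$.*

For the generalized Dirichlet process this gives $\sqrt n(P-\mathbb P_n)|\mathbf X\leadsto\mathbb B^o_{P_0}$ for every $P_0$. For the NGGP it recovers Theorem 13 of Zhang and Hu (2022), with two adjustments to their statement.

First, for continuous $P_0$, formula (4.3) is the variance of
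$$\sqrt{1-\sigma}\,\mathbb B^o_{P_0}+\sqrt{\sigma(1-\sigma)}\,\mathbb B^o_H+\sqrt{\sigma(1-\sigma)}\,Z(P_0-H),$$
where the terms are independent and $Z$ is standard normal. The last coefficient agrees with their proof, although their statement has $\sqrt\sigma$.

Second, infinite classes need a condition involving $H$, as in Franssen and van der Vaart (2022). For discrete $P_0$, the indicators of a countable generating algebra of $\mathbb X\setminus\mathbb D$ form a $P_0$-Donsker class. The measures $P$ and $\bar P_n$ are mutually singular on $\mathbb X\setminus\mathbb D$, so their distance over this class is at least $\sigma K_n/n$. This need not be $o(n^{-1/2})$.

In general the appropriate correction is given by (4.2).

**Corollary 12.** *In the setting of Theorem 9(i), let $f$ be bounded with $\operatorname{Var}_{P_0}f>0$. Let $L_{n,\alpha}$ be the posterior $\alpha$-quantile of $Pf$. For $0<\alpha<\beta<1$, the interval*
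$$\big[L_{n,\alpha}-(\hat P_n-\mathbb P_n)f,\ \ L_{n,\beta}-(\hat P_n-\mathbb P_n)f\big]$$
*covers $P_0f$ with probability tending to $\beta-\alpha$.*

The next result shows that $\hat P_n$ cannot always be replaced by $P_n^\sigma$.

**Proposition 13.** *Let $\rho(s)=s^{-1-\sigma}e^{-s^\gamma}$ with $0<\sigma<1$ and $\gamma>0$. Assumptions 2 and 3 hold for all these parameters. However, $\sqrt n(P-P_n^\sigma)|\mathbf X\leadsto\mathbb B^o_{P_0}$ in probability, for all discrete $P_0$ and all finite classes of bounded functions, if and only if*
$$\gamma\ge\frac\sigma2\qquad\text{and}\qquad\frac1\sigma+\frac1\gamma>2 .$$

## 5 Discussion

Within the class defined by Assumption 2, the shape of the posterior and its centre obey different conditions. At discrete distributions the shape is governed by Assumption 3, which is automatic when $b(u)=o(\sqrt u)$. The centre depends on the intensity both near zero and at large jump sizes, as the two inequalities in Proposition 13 show. Equation (4.1) accounts for both effects and requires no knowledge of $P_0$.

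Two limitations remain. We prove necessity of Assumption 3 only for homogeneous priors. Also, Assumption 2 does not cover every NRMI, and it is not preserved by sums. For instance, it fails for $\rho(s)=(e^{-s}+e^{-\beta s})/s$ with large $\beta$. The monotonicity on which our proofs rest is then lost.

## 6 Supplementary Materials

Assumption 2 is in force, except in the converse part of Proposition 4(i). Expectations involving $P$ or $U$ are taken under the posterior. Gamma distributions have scale one.

### Proof of Proposition 4

We begin with a lemma on a single jump. Fix $x$, omit it from the notation, and put $r(s)=s\rho(s)$. Let $W=W_{k,u}$ have density proportional to $w^{k-1}e^{-w}r(w/u)$. This is the law of $uJ_j$ when $n_j=k$. Write $q=q_k(u)=\mathbb EW$ and $d=k-q$.

**Lemma 14.**

*(a) $W$ is stochastically smaller than $\mathrm{Gamma}(k)$, and smaller than $\mathrm{Gamma}(q)$ in the convex order. In particular, $\operatorname{Var}W\le q$.*

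*(b) $u\partial_uq_k=q_k-\operatorname{Var}W=q_k(d_{k+1}-d_k)\in[0,q_k]$. In particular, $0\le d_{k+1}-d_k\le1$.*

*(c) $d_k(u)>0$, and $d_k(u)\downarrow\sigma$ as $u\to\infty$. If $\ell$ is finite everywhere, then $d=\mathbb E\ell(W/u)$.*

*(d) Let $0<\eta\le1$ and $z\eta^2\ge8$. Then*
$$q\le z\ \Rightarrow\ d\le\ell(ze^{2\eta}/u)+2/\eta,\qquad\quad q\ge z\ \Rightarrow\ d\ge\ell(ze^{-2\eta}/u)-2/\eta .$$
*In particular, $d_k(u)\le\ell(60k/u)+2$.*

*Proof.* (a) The function $r$ is nonincreasing and not constant. This gives the stochastic ordering, and also $d>0$.

For the convex order we use the cut criterion of Karlin and Novikoff (1963). The ratio of the density of $W$ to the $\mathrm{Gamma}(q)$ density is proportional to $w^dr(w/u)$, which is log-concave in $\log w$. The set where the ratio exceeds one is therefore an interval. Unless the two laws coincide, equality of their means forces its endpoints to satisfy $0<w_1<w_2<\infty$. Subtract from a convex function its chord through $w_1$ and $w_2$. The result is nonpositive on the interval and nonnegative outside it. Integrating against the difference of the two densities proves the claim.

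(b) Use $\partial_u\tau_k=-\tau_{k+1}$, the identity $\mathbb EW^2=q_kq_{k+1}$, and (a).

(c) As $u\to\infty$, $r(w/u)/r(1/u)\to w^{-\sigma}$. By convexity of $\Phi$, this ratio is at most $w^{-\ell(1/u)}$, and hence at most $1+w^{-(1+\sigma)/2}$ for large $u$. Dominated convergence gives $q\to k-\sigma$, and the convergence is monotone by (b).

The density of $\log W$ is log-concave. On the interior of its support, its logarithmic derivative at $t$ is $k-e^t-\ell(e^t/u)$. For bounded Lipschitz $g\ge0$, integration by parts gives
$$\mathbb E\big[g(\log W)\{d-\ell(W/u)\}\big]\ge\operatorname{Cov}(g(\log W),W)-\mathbb Eg'(\log W).\tag{6.1}$$
The omitted term is the boundary term at the right endpoint of the support. So equality holds if that endpoint is infinite or if $g$ vanishes there. Taking $g=1$ completes (c).

(d) Let $q\le z$. We may assume that $\ell(ze^{2\eta}/u)<\infty$. Let $g$ decrease linearly from 1 to 0 on $[\log z+\eta,\log z+2\eta]$ and be constant on either side. Equality holds in (6.1), and the covariance is nonpositive. Hence
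$$\{d-\ell(ze^{2\eta}/u)\}\,\mathbb Eg(\log W)\le1/\eta .$$
Chebyshev's inequality gives $\mathbb Eg(\log W)\ge1-q/(z\eta)^2\ge1/2$, and the first bound follows.

For the second bound it suffices, by monotonicity of $\ell$, to take $z=q$. Let $g$ increase linearly from 0 to 1 on $[\log q-2\eta,\log q-\eta]$. Now (6.1) gives
$$\{d-\ell(qe^{-2\eta}/u)\}\,\mathbb Eg(\log W)\ge-1/\eta,$$
and $\mathbb Eg(\log W)\ge1-4/(q\eta^2)\ge1/2$. The last assertion is the first bound with $z=8k$ and $\eta=1$. ∎

Since $u\partial_u(u\tau_1)=d_1\,u\tau_1$, the function $b$ is strictly increasing. Also $b(0+)=0$, because $b\le\psi$, and $b(u)/u=\psi'(u)\downarrow0$ as $u\to\infty$.

*Proof of Proposition 4.* (i) One direction is Lemma 14(b). For the other, note that $\tau_1$ is the Laplace transform of $r$. The Post–Widder inversion formula (Widder, 1941, Chapter VII) gives, for almost every $t$,
$$r(e^t)=\lim_{k\to\infty}\frac{(ke^{-t})^{k+1}}{k!}\,\tau_{k+1}(ke^{-t}).$$
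The $k$th function on the right has logarithmic derivative $q_{k+1}(ke^{-t})-k-1$, which is nonincreasing in $t$. An almost everywhere limit of log-concave functions agrees almost everywhere with a log-concave function.

(ii) Let $h\le1$. If $\ell(es_0)<\infty$, the values $s\le s_0$ contribute at most $\ell(es_0)$ to (3.1) and can be ignored.

Under (a), the values $s>s_0$ contribute at most $b(1/(s_0h^2))=o(1/h)$.

Under (b), the values $s\le\varepsilon/h$ contribute at most $C_x(1+e\varepsilon/h)$. The remaining values contribute at most $b(1/(\varepsilon h))=o(1/h)$. Let $\varepsilon\downarrow0$.

Under (c), take $s\ge s_1$ and put $y=1/(sh^2)$. The function $\min\{\ell,b(y)\}$ is Lipschitz on $[s_1,\infty)$ with constant $Cb(y)$. So $h$ times the bracket in (3.1) is at most $\min\{hb(y),2Cb(y)/y\}$. This tends to zero uniformly in $y$. ∎

### Proof of Lemma 5

Put $V=\log U$ and $G=U\tilde\mu$. With $u=e^v$, define
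$$m_v=b(u)H_u+\sum_jq_{n_j}(u,Y_j)\delta_{Y_j},\qquad M(v)=m_v(\mathbb X),\qquad S(u)=\sum_jd_{n_j}(u,Y_j),$$
$$\Lambda_u(dx)=d_1(u,x)\,b(u)H_u(dx),\qquad D_v=\partial_vm_v=\Lambda_u+\sum_ju\partial_uq_{n_j}(u,Y_j)\,\delta_{Y_j}.$$
By Lemma 14, $0\le D_v\le m_v$ and $M'(v)=D_v1>0$. In particular, the measures $m_v$ increase with $v$. Let $m(v,x)$ be the density of $m_v$ with respect to $\zeta=H+\sum_j\delta_{Y_j}$.

**Lemma 15.**

*(a) The function (2.1) is integrable, and the density $\pi_n$ of $V$ satisfies*
$$(\log\pi_n)'(v)=n-M(v)=S(e^v)-b(e^v).$$
*This derivative is strictly decreasing and has a unique zero $v_n=\log u_n$. Moreover, $m_{v_n}=n\hat P_n$ and $\|m_v-m_{v_n}\|=|M(v)-n|$.*

*(b) $G=\Gamma_nP$, where $\Gamma_n\sim\mathrm{Gamma}(n)$ is independent of $P$.*

*(c) For bounded $f$ and $\phi$, we have $\mathbb E[Gf|V]=m_Vf$, $\operatorname{Var}(Gf|V)=(m_V-D_V)f^2$, and*
$$\log\mathbb E\big[e^{G(1-e^{-\phi})}\,\big|\,V=v\big]=\int_{\mathbb X}\int_0^{\phi(x)}m(v-t,x)\,dt\,\zeta(dx).\tag{6.2}$$

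*(d) $\mathbb EM(V)=n$, $\ \mathbb E|M(V)-n|=2\pi_n(v_n)$, and $\mathbb E(M(V)-n)^2=\mathbb ED_V1$.*

*Proof.* (a) The formula for the derivative follows from (2.1). The function $S$ is positive and nonincreasing, and $b(0+)=0$, so $S-b>0$ near zero. If $H(\sigma>0)>0$, then $b\to\infty$, because $u\partial_u\log(u\tau_1)\ge\sigma(x)$. Otherwise $\sigma\equiv0$ and $S\to0$. In both cases $S-b$ is eventually negative. This gives the zero and the integrability. The last two identities follow from (4.1) and the monotonicity of $m_v$.

(b) Let $\Pi$ be the prior law of $\tilde\mu$. The law of $\tilde\mu_u$ is $e^{\psi(u)-u\mu(\mathbb X)}\Pi(d\mu)$. So the joint law of $(U,\tilde\mu_U,(J_j))$ is proportional to
$$u^{n-1}e^{-u\{\mu(\mathbb X)+\sum_js_j\}}\,du\,\Pi(d\mu)\prod_js_j^{n_j}\rho(s_j|Y_j)\,ds_j .$$
Given the other variables, $U\tilde\mu(\mathbb X)$ is therefore $\mathrm{Gamma}(n)$.

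(c) The moment formulas follow from Theorem 1, Campbell's formula and Lemma 14(b). The left side of (6.2) equals
$$\sum_j\log\frac{\tau_{n_j}(ue^{-\phi(Y_j)},Y_j)}{\tau_{n_j}(u,Y_j)}+\int\big(e^{-use^{-\phi(x)}}-e^{-us}\big)\,\nu(ds,dx).$$
Writing each term as the integral of its derivative with respect to the value of $\phi$ gives (6.2).

(d) We have $\mathbb EM(V)=\mathbb E\Gamma_n=n$ and $\mathbb E|M(V)-n|=\int|\pi_n'|=2\pi_n(v_n)$. Finally,
$$n=\operatorname{Var}\Gamma_n=\mathbb E(m_V-D_V)1+\operatorname{Var}M(V),$$
which gives the third identity. ∎

*Proof of Lemma 5.* The formula for the mean is $n\bar P_n=\mathbb EG=\mathbb Em_V$.

We use the inequality of Brascamp and Lieb (1976, Theorem 4.1). It states that if $V$ has density $e^{-\varphi}$, with $\varphi\in C^2$ and $\varphi''>0$, then $\operatorname{Var}g(V)\le\mathbb E[g'(V)^2/\varphi''(V)]$ for every $C^1$ function $g$ of finite variance. For bounded $f$ it gives
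$$\operatorname{Var}(m_Vf)\le\mathbb E\frac{(D_Vf)^2}{D_V1}\le\mathbb ED_Vf^2\le n\bar P_nf^2.\tag{6.3}$$
If $\bar P_nf=0$, then $\operatorname{Var}(Gf)=n(n+1)\operatorname{Var}(Pf)$ by Lemma 15(b). Combine Lemma 15(c) with the first inequality in (6.3), applied to $f-\bar P_nf$. This gives
$$n(n+1)\operatorname{Var}(Pf)\le n\operatorname{Var}_{\bar P_n}f-\mathbb E\min_cD_V(f-c)^2 ,\tag{6.4}$$
which implies the lemma for bounded $f$. Truncation and Fatou's lemma extend the lemma, and the outer inequality of (6.3), to $L^2(\bar P_n)$. ∎

### Proof of Theorem 9

**Lemma 16.** *Under the hypotheses of part (i) or part (ii), the following hold almost surely.*

*(a) $b(u_n)/n\to\bar\sigma$ and $\|\hat P_n-(1-\sigma1_{\mathbb X\setminus\mathbb D})\mathbb P_n-\bar\sigma H_{u_n}\|\to0$. If $\lambda>0$, then $u_n\to\infty$.*

*(b) For every $L>0$,*
$$\|m_{v_n+t}-m_{v_n}-t\Lambda_{u_n}\|=o(\sqrt n)$$
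*uniformly in $0\le t\le L/\sqrt n$. If $\bar\sigma>0$, this holds uniformly in $|t|\le L/\sqrt n$.*

*Proof.* We treat the three parts of $m_v$ separately.

**Step 1: the diffuse part.** The second derivative of $u\tau_1(u,x)$ with respect to $v$ is $u\tau_1\,(d_1^2-u\partial_uq_1)$. Its absolute value is at most $u\tau_1$. Since $b(u_n)\le n$, this part contributes $O(1)$ to the norm in (b).

**Step 2: observations outside $\mathbb D$.** Almost surely these occur only if $\lambda>0$, and they are distinct. For each integer $A\ge1$, the strong law gives $\liminf S(A)/n\ge P_0^cd_1(A,\cdot)>0$. So $S(A)>b(A)$ eventually, and $u_n\to\infty$.

For $u\ge A$, Lemma 14 shows that both $d_1(u,x)-\sigma(x)$ and $u\partial_uq_1(u,x)$ lie in $[0,d_2(A,x)-\sigma(x)]$. The $P_0^c$-integral of this upper bound tends to zero as $A\to\infty$. By the strong law,
$$\sum_{i:\,X_i\notin\mathbb D}|d_1(u_n,X_i)-\sigma(X_i)|=o(n),$$
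and these observations contribute $o(\sqrt n)$ to (b), for either sign of $t$.

**Step 3: atoms of $P_0$.** An atom $x$ contributes at most $n\mathbb P_n\{x\}$ to $S(u_n)$, and at most $L\sqrt n\,\mathbb P_n\{x\}$ to (b). Almost surely $\sum_{x\in\mathbb D}|\mathbb P_n\{x\}-P_0\{x\}|\to0$. It therefore suffices to show that each fixed atom contributes $o(n)$ and $o(\sqrt n)$, respectively. Fix $x$, and put $p=P_0\{x\}$ and $k=n\mathbb P_n\{x\}$.

Suppose first that $\bar\sigma>0$. Then $b(u_n)=S(u_n)\ge n\bar\sigma/2$ eventually. As $b(u)=o(u)$, it follows that $u_n/n\to\infty$. By Lemma 14(d),
$$d_k(u_n/2)\le\ell(120n/u_n)+2=O(1).$$
Since $d_k$ is nonincreasing and positive, both contributions are $O(1)$.

Now suppose that $\bar\sigma=0$. Put $B=b(u_n)$, so that $d_k(u_n)\le B$ by (4.1). Choose $A_0$ with $\ell(60/A_0)<\infty$. If $u_n\ge A_0n$, then $d_k(u_n)\le\ell(60/A_0)+2$. Otherwise $d_k(u_n)\le b(A_0n)$. Hence $d_k(u_n)=o(n)$, and $q:=q_k(u_n)\sim np$.

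Put $s=q/u_n$, $\ell_B=\min(\ell,B)$ and $\eta=A/\sqrt n$, where $A^2p>8$. Apply Lemma 14(d) with $z=q$, once at $u_n$ and once at $u'=u_ne^{L/\sqrt n}$, where $q_k(u')\ge q$. This gives
$$d_k(u_n)-d_k(u')\le\ell_B(se^{2\eta})-\ell_B(se^{-2\eta-L/\sqrt n})+4/\eta .$$
Cover the range between the two arguments of $\ell_B$ by $\lceil8A+2L\rceil$ consecutive intervals $[s',s'e^h]$, with $h=1/(2\sqrt n)$. For large $n$ each $s'$ is at most $4s$. So $1/(s'h^2)\ge n/s\ge u_n$, and $b(1/(s'h^2))\ge B$. The increment of $\ell_B$ over each interval is therefore at most $\omega_x(h)$, which is $o(\sqrt n)$ by Assumption 3. Thus
$$\limsup_n n^{-1/2}\{d_k(u_n)-d_k(u')\}\le4/A .$$
Let $A\to\infty$. Monotonicity of $d_k$ makes the bound uniform in $0\le t\le L/\sqrt n$.

The three steps prove (b). Steps 2 and 3, together with (4.1) and (4.2), prove (a). ∎

*Proof of parts (i) and (ii).* Fix a data sequence for which Lemma 16 holds. We also require the strong law for the given functions and their pairwise products, with and without the factor $\sigma1_{\mathbb X\setminus\mathbb D}$. By the Cramér–Wold device it suffices to treat one function $f$ in their linear span.

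Put $f_n=f-\hat P_nf$. Then
$$\sqrt n(P-\hat P_n)f=\frac n{\Gamma_n}\cdot\frac{Gf_n}{\sqrt n},$$
and $\Gamma_n/n\to1$ in probability. Arguing along subsequences, we may assume that
$$\hat P_nf_n^2\to a,\qquad n^{-1}\Lambda_{u_n}f_n^{\,i}\to\kappa_i\quad(i=0,1,2).$$
Apply (6.2) with $\phi=-\log(1-f_n/\sqrt n)$, so that $\|\phi\|_\infty=O(n^{-1/2})$. Since $m_{v_n}\phi=\frac12\hat P_nf_n^2+o(1)$, we obtain
$$\log\mathbb E[e^{Gf_n/\sqrt n}|V=v]=\frac a2+R_n(v)+o(1),\tag{6.5}$$
where the $o(1)$ term does not depend on $v$, and
$$R_n(v)=\int_{\mathbb X}\int_0^{\phi(x)}\{m(v-t,x)-m(v_n,x)\}\,dt\,\zeta(dx).$$
The same calculation applies to every real multiple of $f$.

**Case $\kappa_0=0$.** This is always the case in part (i), because $\Lambda_{u_n}1\le b(u_n)=o(n)$. By Lemma 16(b), $M(v_n+L/\sqrt n)-n=o(\sqrt n)$ for every $L>0$. So $\pi_n(v_n+t)/\pi_n(v_n)\to1$ uniformly in $0\le t\le L/\sqrt n$. As $\pi_n$ integrates to one and $L$ is arbitrary,
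$$\varepsilon_n:=\pi_n(v_n)/\sqrt n\to0 .$$
Put $t_n=(n\varepsilon_n)^{-1/2}$. Let $I_n$ be the set of $v$ for which $|M(v\pm t_n)-n|\le\sqrt{n\varepsilon_n}$ for both signs. Shifting $V$ by $t$ changes the probability of any event by at most $\frac12|t|\int|\pi_n'|=|t|\pi_n(v_n)$. Lemma 15(d) and Markov's inequality therefore give
$$\Pr(V\notin I_n)\le6\sqrt{\varepsilon_n}.$$
For large $n$ we have $\|\phi\|_\infty\le t_n$. For $v\in I_n$, Lemma 15(a) then gives
$$|R_n(v)|\le\int_{|t|\le\|\phi\|_\infty}|M(v-t)-n|\,dt\le2\|\phi\|_\infty\sqrt{n\varepsilon_n}\to0 .$$
By (6.5), along any sequence of points of $I_n$, the conditional moment generating function of $Gf_n/\sqrt n$ converges to that of $N(0,a)$. Hence $Gf_n/\sqrt n$ converges in law to $N(0,a)$.

**Case $\kappa_0>0$.** Here $\bar\sigma>0$, so Lemma 16(b) holds for both signs of $t$. For each real $z$ it yields
$$\frac{\pi_n(v_n+z/\sqrt n)}{\pi_n(v_n)}\to e^{-\kappa_0z^2/2},$$
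$$R_n(v_n+z/\sqrt n)=\frac z{\sqrt n}\Lambda_{u_n}\phi-\frac12\Lambda_{u_n}\phi^2+o(1)\to z\kappa_1-\frac{\kappa_2}2 .$$
By log-concavity, the ratios in the first line are dominated by $Ce^{-c|z|}$ for some $c,C>0$. So $\sqrt n(V-v_n)$ converges in total variation to $N(0,1/\kappa_0)$. By (6.5), the law of $Gf_n/\sqrt n$ given $\sqrt n(V-v_n)=z$ converges to $N(z\kappa_1,a-\kappa_2)$. The unconditional limit is $N(0,a-\kappa_2+\kappa_1^2/\kappa_0)$.

In both cases the limiting variance is the limit of
$$\operatorname{Var}_{\hat P_n}f-n^{-1}\min_c\Lambda_{u_n}(f-c)^2 .$$
By Lemma 16(a), this equals $\operatorname{Var}_{P_0}f+o(1)$ in part (i) and $\Sigma_n(f)+o(1)$ in part (ii). In the homogeneous case of (ii), $H_{u_n}=H$ and $d_1(u_n)\to\sigma$, which gives (4.3).

Finally, the variables $\sqrt n(P-\hat P_n)f$ are tight, and their variances are bounded by Lemma 5. They are therefore bounded in $L^2$. Their means converge to the mean of the limit, so $\sqrt n(\bar P_n-\hat P_n)f\to0$. The two centrings are thus interchangeable. ∎

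For part (iii) we compare the posterior with multiplier processes, as Franssen and van der Vaart (2022) do for the Pitman–Yor process. Let $\xi_i$ be standard exponential and let $Z_i\sim H$, all independent. For a countable class $\mathbb H$ with an $H$-integrable envelope that is finite at the observations, put
$$\mathcal A_n(\mathbb H)=\mathbb E_\xi\Big\|\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-1)\delta_{X_i}\Big\|_{\mathbb H},\qquad\mathcal B_n(\mathbb H)=\mathbb E\Big\|\frac1{\sqrt n}\sum_{i=1}^n(\xi_i\delta_{Z_i}-H)\Big\|_{\mathbb H},$$
where $\|\mu\|_{\mathbb H}=\sup_{g\in\mathbb H}|\mu g|$.

**Lemma 17.** *If $H_u\le C_0H$ for all $u$, then $\bar P_n\le\mathbb P_n+C_0H$ and*
$$\mathbb E\|\sqrt n(P-\bar P_n)\|_{\mathbb H}\le\mathcal A_n(\mathbb H)+(1+C_0)\mathcal B_n(\mathbb H)+9\sup_{g\in\mathbb H}(\bar P_ng^2)^{1/2}.$$

*Proof.* The first claim follows from Lemma 5 and $\mathbb Eb(U)\le\mathbb EM(V)=n$. For the second, write
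$$\Gamma_n(P-\bar P_n)=(G-m_V)+(m_V-\mathbb Em_V)-(\Gamma_n-n)\bar P_n .$$
The expected norm of the left side is $n\mathbb E\|P-\bar P_n\|_{\mathbb H}$. That of the third term is at most $\sup_g(n\bar P_ng^2)^{1/2}$.

*The first term.* Let $\mathcal G_\beta$ be a gamma process with shape measure $\beta$, and put $\mathcal N(\beta)=\mathbb E\|\mathcal G_\beta-\beta\|_{\mathbb H}$. The functional $\mathcal N$ is subadditive, and it is monotone by Jensen's inequality. We claim that
$$\mathbb E\big[\|G-m_v\|_{\mathbb H}\,\big|\,V=v\big]\le\mathcal N(m_v).\tag{6.6}$$
By Lemma 14(a), replacing the jumps $uJ_j$ one at a time by gamma variables with the same means can only increase the left side.

For $u\tilde\mu_u$, the stochastic ordering in Lemma 14(a) lets us realize $W_{1,u}$ at the location $x$ as $T_x(\xi_1)$, with $0<T_x(w)\le w$. Then $u\tilde\mu_u$ has the law of $\sum T_x(w)\delta_x$, where the sum runs over the points $(w,x)$ of a Poisson process with intensity
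$$T_x(w)^{-1}e^{-w}\,dw\;b(u)H_u(dx).$$
Keep each point independently with probability $T_x(w)/w$, and give it mass $w$. The result is a gamma process with shape measure $b(u)H_u$. Its conditional expectation given the points is the original sum. Jensen's inequality proves (6.6).

Since $m_v\le n\mathbb P_n+C_0b(u)H$,
$$\mathcal N(m_v)\le\mathcal N(n\mathbb P_n)+\{1+C_0b(u)/n\}\,\mathcal N(nH).$$
Here $\mathcal N(n\mathbb P_n)=\sqrt n\mathcal A_n$. Next, $\mathcal G_H$ is $\xi_1$ times an independent Dirichlet process. Drawing $Z_1$ from that Dirichlet process gives $\mathcal G_H=\mathbb E[\xi_1\delta_{Z_1}|\mathcal G_H]$. Summing $n$ independent copies, we get $\mathcal N(nH)\le\sqrt n\mathcal B_n$. It remains to average over $V$, using $\mathbb Eb(U)\le n$.

*The second term.* Let $\tilde v$ be the median of $V$, and put $p(v)=\min\{\Pr(V\le v),\Pr(V\ge v)\}$. The function $v\mapsto m_v|g|$ is nondecreasing. Comparing $V$ with an independent copy gives
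$$\operatorname{Var}(m_V|g|)\ge\tfrac12p(v)\,(m_v|g|-m_{\tilde v}|g|)^2\ge\tfrac12p(v)\,(m_vg-m_{\tilde v}g)^2 .$$
By (6.3), $\|m_v-m_{\tilde v}\|_{\mathbb H}\le\sup_g\{2n\bar P_ng^2/p(v)\}^{1/2}$. Since $\mathbb Ep(V)^{-1/2}=2\sqrt2$,
$$\mathbb E\|m_V-\mathbb Em_V\|_{\mathbb H}\le2\mathbb E\|m_V-m_{\tilde v}\|_{\mathbb H}\le8\sup_g(n\bar P_ng^2)^{1/2}.$$
Adding the three bounds proves the lemma. ∎

*Proof of part (iii).* Subtracting constants, we may assume that $P_0f=0$ for all $f\in\mathbb F$. The hypotheses then imply that $\mathbb F$ is totally bounded in $L^2(P_0+H)$ and has a $(P_0+H)$-integrable envelope.

By Lemmas 5 and 17, $n\operatorname{Var}(Pg)\le(\mathbb P_n+C_0H)g^2$. Apply this to $g=f1\{|f|>R\}$, use the strong law, and let $R\to\infty$. The limiting variances are continuous on $L^2(P_0+H)$. So the almost sure finite-dimensional convergence in (i) and (ii) extends to $\mathbb F$.

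Let $\mathbb F_\delta=\{f-g:f,g\in\mathbb F,\ (P_0+H)(f-g)^2<\delta^2\}$. We use two facts from van der Vaart and Wellner (1996, Lemmas 2.3.11 and 2.9.1 and the proof of Theorem 2.9.7). Suppose that $\mathbb F$ is $\mu$-Donsker, where $\mu$ is $P_0$ or $H$, and that the $Z_i'$ are iid with law $\mu$. Then
$$\lim_{\delta\downarrow0}\limsup_n\mathbb E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i(\delta_{Z_i'}-\mu)\Big\|_{\mathbb F_\delta}=0,$$
both for $\epsilon_i=1$ and for $\epsilon_i=\xi_i-1$. If the centred class has a square integrable envelope, the statement for $\epsilon_i=\xi_i-1$ also holds almost surely with the expectation taken over the $\xi_i$ alone.

Thus $\mathcal A_n(\mathbb F_\delta)$ tends to zero as $n\to\infty$ and then $\delta\downarrow0$. This holds in mean, and almost surely under the envelope condition. The same limit holds for $\mathcal B_n(\mathbb F_\delta)$, by the decomposition
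$$\xi\delta_Z-H=(\xi-1)(\delta_Z-H)+(\delta_Z-H)+(\xi-1)H .$$
Any sum $T=\sum_ia_i(\xi_i-1)$ satisfies $\mathbb ET^4\le9(\mathbb ET^2)^2$, so $(\mathbb ET^2)^{1/2}\le3\mathbb E|T|$ by Hölder's inequality. Hence, for $g\in\mathbb F_\delta$,
$$(\mathbb P_ng^2)^{1/2}\le3\mathcal A_n(\mathbb F_\delta),\qquad(\bar P_ng^2)^{1/2}\le3\mathcal A_n(\mathbb F_\delta)+\sqrt{C_0}\,\delta.\tag{6.7}$$
Lemma 17 now gives asymptotic equicontinuity of $\sqrt n(P-\bar P_n)$, in probability or almost surely as required. By Fatou's lemma the bound on the increments passes to the Gaussian limit, which therefore has uniformly continuous paths. Approximation by finite $\delta$-nets of $\mathbb F$ completes the proof. ∎

### Proof of Theorem 10

Theorem 9 shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. We prove the final assertion of the theorem. It contradicts (c), because the laws with variance at most $1/4-\varepsilon$ form a weakly closed, translation invariant set that does not contain $N(0,1/4)$.

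**Step 1: choice of the sample sizes.** There are $\varepsilon_0>0$, a sequence $h\to0$ and points $s=s_h$ with $\ell(s)<\infty$ such that
$$\min\{\ell(se^h),\,b(1/(sh^2))\}\ge\ell(s)+2\varepsilon_0/h .$$
All limits below are along this sequence. Since $\ell$ is bounded near zero, $s\ge s_0$ eventually, for some $s_0>0$. Hence $b(1/(s_0h^2))\ge2\varepsilon_0/h$. As $u\partial_u\log b=d_1(u)\downarrow\sigma$, this forces $\sigma\ge1/2$. Therefore $b(4u)\ge2b(u)$ for all $u$.

Put $y=\ell(s)+\varepsilon_0/h$, and define $u_*$ by $b(u_*)=2y$. Let
$$k=\lceil su_*+y\rceil,\qquad n=2k .$$
Then $u_*\to\infty$, $y=o(u_*)$ and $u_*\le4/(sh^2)$. So $k\sim su_*\to\infty$, $y=o(k)$, and eventually $h\le3/\sqrt k$. With $c=\min(\varepsilon_0/6,1/2)$, it follows that
$$\ell(s)\le y-2c\sqrt k,\qquad\ell(se^{3/\sqrt k})\ge y+2c\sqrt k .\tag{6.8}$$

**Step 2: $d_k$ drops sharply near $u_*$.** Put
$$\eta=\frac2{c\sqrt k},\qquad L=4+\frac4c,\qquad u_\pm=u_*e^{\pm L/\sqrt k},\qquad z_\pm=k-y\pm c\sqrt k .$$
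Eventually $\eta\le1$, $z_\pm\eta^2\ge8$ and $|\log(z_\pm/(su_*))|\le1/\sqrt k$. Hence $z_+e^{2\eta}/u_+\le s$ and $z_-e^{-2\eta}/u_-\ge se^{3/\sqrt k}$. We claim that
$$d_k(u_+)\le y-c\sqrt k,\qquad d_k(u_-)\ge y+c\sqrt k.\tag{6.9}$$
If the first inequality failed, we would have $q_k(u_+)<z_+$. Lemma 14(d) and (6.8) would then give $d_k(u_+)\le\ell(s)+c\sqrt k\le y-c\sqrt k$, a contradiction. If the second failed, we would have $q_k(u_-)>z_-$, and the lower bound in Lemma 14(d) gives a contradiction in the same way.

**Step 3: $V$ is concentrated at the scale $n^{-1/2}$.** Fix $0<\delta\le c$. Consider the event that the two counts are $k+i$ and $k-i$, with $0\le i\le\delta\sqrt k$. Its probability has a positive limit, by the central limit theorem. We work on this event.

By Lemma 14(b), $|S(u)-2d_k(u)|\le i$. Also $b(u_-)\le2y\le b(u_+)$. By (6.9), the decreasing function $(\log\pi_n)'$ is at least $c\sqrt k$ at $\log u_-$ and at most $-c\sqrt k$ at $\log u_+$. Therefore $u_-<u_n<u_+$, and
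$$1=\int\pi_n\le\pi_n(v_n)\,\frac{2L+2/c}{\sqrt k}.$$
Lemma 15(d) now gives $\mathbb ED_V1\ge4\pi_n(v_n)^2\ge c_1n$, where $c_1>0$ does not depend on $\delta$. On the other hand,
$$\mathbb E\Lambda_U1\le\mathbb Eb(U)\le b(u_n)+\mathbb E|M(V)-n|\le2ye^{L/\sqrt k}+\sqrt n=o(n).$$
Consequently
$$\mathbb E\big[D_V\{x_1\}+D_V\{x_2\}\big]\ge(c_1-o(1))\,n.\tag{6.10}$$

**Step 4: the two atoms contribute almost equally.** The function $\Delta(v)=d_{k+i}(e^v)-d_{k-i}(e^v)$ takes values in $[0,2i]$. Differentiating Lemma 14(b) gives
$$\partial_v^2q=q-3\operatorname{Var}W+\mathbb E(W-q)^3 .$$
The convex order in Lemma 14(a) bounds $\mathbb E|W-q|^3$ by the corresponding gamma moment. So $|\Delta''|\le Cn^{3/2}$, with $C$ an absolute constant. Taylor's formula with step $\sqrt{\delta/n}$ gives, for all $v$,
$$|D_v\{x_1\}-D_v\{x_2\}|=|\Delta'(v)|\le C'\sqrt\delta\,n .$$
For $f=1_{\{x_1\}}$ we have
$$\min_{t\in\mathbb R}D_v(f-t)^2\ge\tfrac12\min(D_v\{x_1\},D_v\{x_2\})=\tfrac14\big(D_v\{x_1\}+D_v\{x_2\}-|\Delta'(v)|\big).$$
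Choose $\delta$ so that $C'\sqrt\delta\le c_1/4$. Then (6.4) and (6.10) give, eventually,
$$(n+1)\operatorname{Var}(P\{x_1\}|\mathbf X)\le\frac14-\frac{c_1}8 .$$
This proves the theorem. ∎

### Proofs of Corollaries 11 and 12

*Proof of Corollary 11.* Assumption 3 holds by Proposition 4(ii)(b). Put $e_j(u)=d_{n_j}(u)-\sigma$. By Lemma 14(c),
$$0\le e_j(u)\le\min\{d_{n_j}(u),\,Cn_j/u\}.$$
Since $\mathbb Eb(U)=\mathbb ES(U)$, Lemma 5 gives
$$n(\bar P_n-P_n^\sigma)f=-\sum_j\mathbb Ee_j(U)\,g(Y_j),\qquad g=f-Hf .$$
For bounded Lipschitz $\chi$, Lemma 15(a) and integration by parts give
$$\mathbb E[\chi(V)S(U)]=\mathbb E[\chi(V)b(U)]-\mathbb E\chi'(V).$$
First let $\chi$ decrease linearly from 1 to 0 on $[\log A,\log A+1]$. Then take $\chi(v)=1/\max(A,e^v)$. These two choices give
$$\mathbb E[S(U);U\le A]\le b(eA)+1,\qquad\mathbb E[S(U)/U;U>A]\le\frac{b(A)+1}A .$$
On $\{U>A\}$ use $e_j\le(Cn_jd_{n_j}/U)^{1/2}$ and the Cauchy–Schwarz inequality. We obtain
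$$\sqrt n\,|(\bar P_n-P_n^\sigma)f|\le\{b(eA)+1\}\frac{\max_i|g(X_i)|}{\sqrt n}+\Big(C\,\frac{b(A)+1}A\,\mathbb P_ng^2\Big)^{1/2}.$$
The envelope $F$ of a centred $P_0$-Donsker class satisfies $t^2P_0(F>t)\to0$ (van der Vaart and Wellner, 1996, Section 2.3). Hence $\max_i|g(X_i)|=o(\sqrt n)$ in probability, uniformly over $\mathbb F$. By (6.7) and total boundedness, $\sup_{\mathbb F}\mathbb P_ng^2$ is bounded in probability. Both statements hold almost surely if $P_0F^2<\infty$. Let $n\to\infty$ and then $A\to\infty$. ∎

*Proof of Corollary 12.* The argument is that of Franssen and van der Vaart (2022, Corollary 3). Let $z_\alpha$ be the standard normal quantile. By Theorem 9(i), almost surely
$$L_{n,\alpha}-(\hat P_n-\mathbb P_n)f=\mathbb P_nf+z_\alpha\sqrt{\operatorname{Var}_{P_0}f/n}+o(n^{-1/2}).$$
Now apply the central limit theorem to $\mathbb P_nf$. ∎

### Proof of Proposition 13

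Here $\ell(s)=\sigma+\gamma s^\gamma$. So Assumption 2 holds, and Assumption 3 follows from Proposition 4(ii)(c).

Put $e_j=d_{n_j}(u_n)-\sigma$ and $E_n=\sum_je_j$. The measure $n(\hat P_n-P_n^\sigma)$ has norm $2E_n$ and gives mass $-E_n$ to $\mathbb D$. By Theorem 9(i), the convergence in question holds at a discrete $P_0$ if and only if $E_n/\sqrt n\to0$ in probability.

Let $B=b(u_n)=\sigma K_n+E_n$. By Lemma 16(a), $B=o(n)$ almost surely. Below, $c$ and $C$ are positive constants that do not depend on $n$. We have $b(u)\le Cu^\sigma$ for all $u$, and $b(u)\ge cu^\sigma$ for $u\ge1$. Together with Lemma 14(a) and (c), this gives
$$cB^{1/\sigma}\le u_n\le C(1+B)^{1/\sigma},\qquad e_j=\gamma u_n^{-\gamma}\,\mathbb EW_{n_j,u_n}^\gamma\le C(n_j/u_n)^\gamma .$$

**The case $\gamma\ge1$.** The first inequality of the proposition is automatic. We have $E_n\le C(n/u_n)^\gamma\le Cn^\gamma E_n^{-\gamma/\sigma}$, so
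$$E_n\le Cn^{\sigma\gamma/(\sigma+\gamma)} .$$
Conversely, let $P_0$ have finite support. Then $q_{n_1}(u_n)\ge cn$ eventually, and $K_n$ is bounded. Jensen's inequality gives
$$E_n\ge c(n/u_n)^\gamma\ge cn^\gamma(1+E_n)^{-\gamma/\sigma}.$$
So $E_n$ has exact order $n^{\sigma\gamma/(\sigma+\gamma)}$. This is $o(\sqrt n)$ if and only if $1/\sigma+1/\gamma>2$. For $\gamma=1$, the exponent $\sigma/(1+\sigma)$ appears in Catalano and Lavenant (2023).

**The case $\gamma<1$.** The second inequality of the proposition is automatic. By concavity, $\sum_jn_j^\gamma\le K_n^{1-\gamma}n^\gamma$. Since $K_n\le B/\sigma$,
$$E_n\le Cn^\gamma B^\beta,\qquad\beta=1-\gamma-\gamma/\sigma .$$

Let $\gamma\ge\sigma/2$, and suppose that $E_n\ge\varepsilon\sqrt n$ along a subsequence. Then $\varepsilon\sqrt n\le B=o(n)$. If $\beta\le0$, we get $E_n=O(n^{\gamma+\beta/2})$, and $\gamma+\beta/2<1/2$ because $\sigma<1$. If $\beta>0$, we get $E_n=o(n^{1-\gamma/\sigma})=o(\sqrt n)$. Both are contradictions. So $E_n=o(\sqrt n)$ almost surely.

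Let $\gamma<\sigma/2$. Choose $\kappa<1$ with $\kappa(1-\gamma/\sigma)>1/2$, and let $P_0\{x_j\}$ be proportional to $j^{-1/\kappa}$. Then $K_n/n^\kappa$ converges almost surely to a positive constant (Karlin, 1967). By Lemma 14(b) and (c),
$$e_j\ge d_1(\max(u_n,1))-\sigma\ge c\max(u_n,1)^{-\gamma}\ge c(1+B)^{-\gamma/\sigma}.$$
So either $E_n>K_n$, or $B\le2K_n$ and $E_n\ge cK_n^{1-\gamma/\sigma}$. In both cases $E_n/\sqrt n\to\infty$. ∎
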